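\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\Pa}{\mathsf P}
\newcommand{\Cy}{\mathsf C}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\allowdisplaybreaks

\begin{document}

\title{Quantum Private Information Retrieval on Paths and Cycles Falls Short of the Super-Dense Coding Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) on graphs when the servers share an arbitrary entangled state and may send any number of qudits. The known cut-set converse allows a rate of $4/N$ or more on a path with $N\ge4$ servers, which is twice the classical capacity. We prove the stronger bound $\frac{4(N-2)}{N(N-1)}$, for both paths and cycles. For $N\ge400$, we achieve $\frac{4(N-26)}{N(N-25)}$ using only Bell pairs. Hence, the optimal download per message symbol on both graphs is $\frac{N+1}{4}+\Theta(\frac1N)$. The same converse method gives exact capacities: $4/5$ and $2/3$ for the paths with three and four servers, and $1-\frac1{2r}$ for two messages stored on disjoint sets of $r\ge2$ servers each. In particular, the capacity of the forest $2K_2$ is $3/4$, so the GHZ scheme of Nomeir and Ulukus is optimal for it.
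\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers, and no server may learn which one. The capacity is the largest number of desired symbols that can be obtained per downloaded symbol. It was found in \cite{sunjafar} for fully replicated storage.

In quantum PIR (QPIR), the servers share entanglement and answer with qudits \cite{sh1}. Holevo's bound limits the rate to $1$, and super-dense coding suggests a gain of $2$ over the classical capacity $C_{\rm C}$. The resulting value $\min\{1,2C_{\rm C}\}$ is indeed the capacity of symmetric QPIR with colluding servers \cite{sh2}; see \cite{allaix} for coded storage.

In graph PIR \cite{raviv}, the servers are the vertices of a graph, and each edge is a message stored at its two ends. General bounds are given in \cite{sadeh}. Two basic families with known classical capacity are the path $\Pa_N$, with $C_{\rm C}=2/N$ \cite{kong}, and the cycle $\Cy_N$, with $C_{\rm C}=2/(N+1)$ \cite{banawan}.

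A quantum scheme for graph-based storage was noted in \cite{liu}. The work closest to ours is by Nomeir and Ulukus \cite{nu}, who achieve the rate $3/N$ on forests with at least two trees and no isolated vertices. They also show that the capacity of $3K_2$ is $4/6=2C_{\rm C}$. Their converse is a cut-set bound, which gives $2/\nu$ for a graph with $\nu$ disjoint edges. This leaves the capacity of their smallest example, $2K_2$, between $3/4$ and $1$. Their forest scheme does not apply to a single path, for which the best bounds we know of are $2/N$ and $2/\lfloor N/2\rfloor$.

In this paper, we determine how far these rates can be raised. We give a converse that holds for all shared states and all encodings. It shows that $3/4$ is the capacity of $2K_2$, and that no path or cycle with $N\ge3$ attains $\min\{1,2C_{\rm C}\}$. We match the converse exactly on $\Pa_3$ and $\Pa_4$, and within a factor $1+O(N^{-2})$ on long paths and cycles. The converse combines the server-by-server conditioning of classical PIR converses \cite{sunjafar,sadeh} with the weak monotonicity of quantum entropy. The latter was used by Yao and Jafar \cite{yaojafar} to go beyond cut-set bounds for summation over a quantum erasure multiple access channel.

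Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:scheme} gives the scheme for long cycles, and Section~\ref{sec:example} gives an example on $\Pa_3$. Section~\ref{sec:converse} develops the converse. Sections~\ref{sec:small} and~\ref{sec:two} establish the exact capacities.

\textit{Notations:} We write $[a:b]=\{a,\ldots,b\}$, which is empty if $a>b$, as well as $[n]=[1:n]$ and $x^+=\max\{x,0\}$. The number $p$ is a prime, a qudit has dimension $p$, and logarithms are to the base $p$. $H$ denotes the von Neumann entropy.

\section{Problem Formulation}\label{sec:model}

The messages $W_1,\ldots,W_K$ are independent and uniform on $\F_p^L$. Server $n$ stores the messages $\W_n$, and $\W_S$ collects the messages stored by a set $S$ of servers. In $\Pa_N$, the message $W_i$ is stored at servers $i$ and $i+1$, for $i\in[N-1]$. The cycle $\Cy_N$ has one more message, $W_N$, at servers $N$ and $1$.

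The servers hold the parts $E_1,\ldots,E_N$ of a finite-dimensional state, which is independent of the messages and the queries. To retrieve $W_\theta$, the user draws classical queries $Q=(Q_1,\ldots,Q_N)$ independently of the messages. Privacy requires that the distribution of each $Q_n$ does not depend on $\theta$. Server $n$ applies to $E_n$ a quantum channel determined by $(Q_n,\W_n)$ and sends the output $A_n$, whose dimension may depend on $Q_n$. The user measures $A_{[N]}$ to decode $W_\theta$. With
\begin{align}
 d_n=\mathbb E[\log\dim A_n],\qquad D=\sum_{n\in[N]}d_n,
\end{align}
the rate is $L/D$. The capacity $C_Q(G)$ is the supremum, over $p$, of the rates achievable with vanishing error probability for every $\theta$ as $L\to\infty$. The setting of \cite{nu}, with one qudit per server, is a special case. All our schemes have zero error.

Deleting an edge cannot lower the capacity, since its message can be fixed to a suitable constant. Thus, $C_Q(\Cy_N)\le C_Q(\Pa_N)$.

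Our schemes use the following standard $N$-sum box.

\begin{lemma}[see \cite{nsumbox}]\label{lem:box}
Let $G_1$ and $G_2$ be generator matrices of a linear code $\mathcal C\subseteq\F_p^m$ and of its dual. If server $n\in[m]$ knows $a_n,b_n\in\F_p$, then the user can obtain $G_1a$ and $G_2b$ from one qudit per server.
\end{lemma}

Here, the servers share the uniform superposition over $\mathcal C$ and apply the Pauli operators $X(b_n)Z(a_n)$. Different values of $(G_1a,G_2b)$ give orthogonal states.

A \emph{link} between two servers is a channel that takes one symbol from each and delivers their sum to the user. By Lemma~\ref{lem:box} with $m=2$, a Bell pair provides two uses of a link for two qudits. Hence, a private scheme that retrieves $\ell$ symbols over a fixed collection of $k$ links, run twice independently, is a QPIR scheme with rate $\ell/k$.

\section{Main Results}\label{sec:main}

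\begin{theorem}\label{thm:path}
For every $N\ge4$,
\begin{align}\label{eq:upper}
 C_Q(\Cy_N)\le C_Q(\Pa_N)\le\frac{4(N-2)}{N(N-1)}.
\end{align}
For every $N\ge400$ and $p\ge5$, a zero-error scheme that uses only Bell pairs achieves, on both graphs, the rate
\begin{align}\label{eq:lower}
 R_Q=\frac{4(N-26)}{N(N-25)}.
\end{align}
\end{theorem}

We prove \eqref{eq:lower} in Section~\ref{sec:scheme} and \eqref{eq:upper} in Section~\ref{sec:converse}.

\begin{theorem}\label{thm:small}
$C_Q(\Pa_3)=4/5$ and $C_Q(\Pa_4)=2/3$.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $r\ge2$ and $N=2r$. If $W_1$ is stored at servers $[r]$, $W_2$ is stored at servers $[r+1:2r]$, and there is no other message, then
\begin{align}
 C_Q=1-\frac1{2r}.
\end{align}
In particular, $C_Q(2K_2)=3/4$.
\end{theorem}

These are proved in Sections~\ref{sec:small} and~\ref{sec:two}, respectively.

\begin{corollary}[\bf Comparison with the classical capacity]
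Let $G$ be $\Pa_N$ or $\Cy_N$. For $N\ge3$, we have $C_Q(G)<\min\{1,2C_{\rm C}(G)\}$. For $N\ge400$,
\begin{align}\label{eq:window}
 \frac1{2(N-2)}\le\frac1{C_Q(G)}-\frac{N+1}4\le\frac{13}{2(N-26)}.
\end{align}
\end{corollary}

\begin{proof}
The inequalities in \eqref{eq:window} restate \eqref{eq:upper} and \eqref{eq:lower}. The left one holds for all $N\ge4$, and gives $C_Q(G)<4/(N+1)\le\min\{1,2C_{\rm C}(G)\}$. For $N=3$, we have $C_Q(G)\le4/5$, while $2C_{\rm C}(G)\ge1$.
\end{proof}

\begin{remark}
Half of the optimal classical download is $NL/4$ on the path and $(N+1)L/4$ on the cycle. The optimal quantum download exceeds this by about a quarter of a message on a long path, but only by $\Theta(L/N)$ on a long cycle. Thus, closing a long path into a cycle costs half a message classically, and almost nothing with entanglement.
\end{remark}

\begin{remark}
We do not determine $C_Q(\Pa_N)$ exactly for $N\ge5$, nor $C_Q(\Cy_N)$. The constants $26$ and $400$ are not optimized.
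\end{remark}

\section{Scheme for Theorem~\ref{thm:path}}\label{sec:scheme}

It suffices to treat $\Cy_N$. Let $N\ge400$ and $g=N-26$. We use the following links, with server indices taken modulo $N$:
\begin{itemize}
\item a \emph{short} link $\{n,n+2\}$ for every $n$;
\item a \emph{long} link between any two servers whose cyclic distance is not in $[0:5]\cup[100:107]$.
\end{itemize}
Let $\M_n\subseteq[N]$ be the set of servers joined to $n$ by a long link, so that $|\M_n|=N-27=g-1$. The \emph{right links} of $n$ are its long links and $\{n,n+2\}$. Its \emph{left links} are its long links and $\{n-2,n\}$. There are $N(g+1)/2$ links in total. We retrieve a message of $2g$ symbols, which gives the rate \eqref{eq:lower}.

Given a vector $v_f\in\F_p^{2g}$ for each link $f$, let $V_n^+$ and $V_n^-$ be the $2g\times g$ matrices whose columns are the vectors of the right links and of the left links of $n$, respectively.

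\begin{lemma}\label{lem:vectors}
For $p\ge5$, the vectors $v_f$ can be chosen such that $[V_N^+~V_1^-]$ is invertible and, for every $n\in[N-1]$, we have $V_n^+=V_{n+1}^-T_n$ for some $T_n\in\GL_g(\F_p)$.
\end{lemma}

We first give the scheme, and then prove the lemma.

\subsection{Queries and Encoding}

Server $n$ receives two $g\times2g$ matrices $Q_n^+$ and $Q_n^-$. It places the entries of $Q_n^+W_n$ on its right links and those of $Q_n^-W_{n-1}$ on its left links, where $W_0=W_N$. On a long link, the two entries are added. This rule is invariant under rotations of the cycle, so we describe the queries for $\theta=N$.

As in \cite{nu}, the user hides $\theta$ with independent uniform matrices $R_1,\ldots,R_N\in\GL_{2g}(\F_p)$. Let $R_n'$ and $R_n''$ consist of the first and the last $g$ rows of $R_n$. The queries are
\begin{align}
 Q_n^+&=R_n', & Q_{n+1}^-&=-T_nR_n',\quad n\in[N-1],\\
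 Q_N^+&=R_N', & Q_1^-&=R_N''.
\end{align}
Each server sees two independent uniform matrices of rank $g$, whichever message is desired. Hence, the scheme is private.

\subsection{Decoding}

Let $y_f$ be the output of link $f$. The user computes $\sum_fv_fy_f$. For $n<N$, the coefficient of $W_n$ in this sum is $(V_n^+-V_{n+1}^-T_n)R_n'=0$. Therefore,
\begin{align}
 \sum_fv_fy_f=[V_N^+~V_1^-]R_NW_N,
\end{align}
which determines $W_N$.

\subsection{Proof of Lemma~\ref{lem:vectors}}

All column spaces will be coordinate subspaces. Going from server $1$ to server $N$, we exchange at most one coordinate at each server, and end at the complement of the initial set.

We call the $2g$ coordinates \emph{tokens}. Each token occupies some of the \emph{slots} $0,1,\ldots,N$, and server $n$ lies between slots $n-1$ and $n$. A token \emph{passes} $n$ if it occupies both of these slots. It \emph{leaves} at $n$ if it occupies only the first, and \emph{enters} at $n$ if it occupies only the second. The \emph{mirror} maps slot $i$ to $N-i$ and server $n$ to $N+1-n$. It exchanges entering with leaving, and left links with right links.

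For $t\in\{1\}\cup[3:13]$, define
\begin{align}
 (s_t,z_t)=\begin{cases}
 (1,\,81),&t=1,\\
 (120+t,\,180+t),&t\in[3:6],\\
 (20+t,\,80+t),&t\in[7:13].
 \end{cases}
\end{align}
There are $24$ \emph{special} tokens, which occupy the slots
\begin{align}
 \mathsf a_t:&\quad[0:t-1]\cup[N+1-z_t:N-s_t],\\
 \mathsf b_t:&\quad[s_t:z_t-1]\cup[N+1-t:N].
\end{align}
The token $\mathsf b_t$ is the mirror image of $\mathsf a_t$. Special tokens leave at the servers $t$, $z_t$ and $N+1-s_t$. These $36$ servers are distinct, and $23$ of them lie in $[14:N-2]$. For each of the other $N-38$ servers $m\in[14:N-2]$, we add an \emph{early} token with slots $[0:m-1]$. We also add its mirror image, a \emph{late} token.

This gives $2g$ tokens. Half of them occupy slot $0$, and the other half occupy slot $N$. At servers $2$ and $N-1$, no token leaves or enters. At every other server, exactly one token leaves and, by the mirror, exactly one enters. Thus, every slot holds $g$ tokens.

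Let $\X_n$ be the set of tokens that pass $n$, with $\mathsf b_1$ removed if $n=2$ and $\mathsf a_1$ removed if $n=N-1$. Then, $|\X_n|=g-1=|\M_n|$.

\begin{lemma}\label{lem:hall}
For every $n$, there is a bijection from $\X_n$ to $\M_n$ that maps each token to a server that it passes.
\end{lemma}

\begin{proof}
By the mirror, assume that $n\le(N+1)/2$. To each token $x$ we attach an interval $I(x)$ of servers that it passes. For an early or late token, we take all such servers. For $\mathsf b_t$, we take $[s_t+1:z_t-1]$, and for $\mathsf a_t$ its mirror image. The interval of a special token has at least $59$ elements.

For an interval $J=[u:w]\subseteq[N]$, let $c$ be the number of $x\in\X_n$ with $I(x)\subseteq J$. A union of intervals splits into disjoint maximal intervals, so by Hall's theorem it suffices to show that
\begin{align}\label{eq:hall}
 c\le|\M_n\cap J|.
\end{align}
We may assume that $c>0$ and $J\ne[N]$. Recall that $\M_n$ omits only $27$ servers.

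Suppose first that $u>1$, so that no early token is counted. If no late token is counted either, then $c\le24$, while $|\M_n\cap J|\ge59-27$. Otherwise, $w=N$, and the intervals of the counted late tokens have distinct left ends in $[u:n]$. Then, $c\le n-u+25\le|J|-27$.

Now let $u=1$ and $w<N$, so that no late token is counted. A counted token $x$ leaves at server $1+\max I(x)$. These servers are distinct and lie in $[\max\{14,n+1\}:w+1]$. There are four cases.

\emph{1) $n\ge28$.} Then, $c\le w+1-n\le|J|-27$.

\emph{2) $n\le27$ and $w\le100$.} Then, $c\le w-12$, and $\M_n$ omits at most $11$ servers of $J$.

\emph{3) $n\le27$ and $100<w\le N-107$.} The tokens leaving at $87,\ldots,93$ are $\mathsf b_7,\ldots,\mathsf b_{13}$, and they do not pass $n$. Thus, $c\le w-19$. Also, $\M_n$ omits at most $11+8$ servers of $J$.

\emph{4) $n\le27$ and $w\ge N-106$.} We count the tokens of $\X_n$ whose intervals are not inside $J$. They include the late tokens entering at $3,\ldots,n-1$. Moreover, each token leaving at a server in $[w+2:N-2]$ is either early or one of $\mathsf a_7,\ldots,\mathsf a_{13}$. Its interval is not inside $J$, and it belongs to $\X_n$ unless it is $\mathsf a_t$ with $7\le t\le n$. Hence,
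\begin{align}
 |\X_n|-c&\ge(n-3)+(N-3-w)-(n-6)^+\nonumber\\
 &=N-w-(6-n)^+.
\end{align}
The set $\M_n$ omits the last $(6-n)^+$ servers of $[N]$. Thus, $|\M_n\setminus J|\le|\X_n|-c$, which is equivalent to \eqref{eq:hall}.
\end{proof}

The right links of $n$ \emph{serve} slot $n$, and its left links serve slot $n-1$. Let entry $x$ of $v_f$ be an indeterminate if token $x$ occupies every slot served by $f$, and zero otherwise. Then, $V_n^+$ is supported on the $g$ rows of slot $n$, and $V_n^-$ on the $g$ rows of slot $n-1$.

We claim that each of these $2N$ square submatrices has a nonzero determinant polynomial. By the mirror, it is enough to consider $V_n^+$. Its indeterminates are distinct, so we only need a perfect matching of rows to columns along them. Lemma~\ref{lem:hall} matches $\X_n$ to the long links. The one remaining token of slot $n$ is matched to the short link $\{n,n+2\}$:
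\begin{itemize}
\item For $n\le N-2$, this link serves slots $n$ and $n+1$. The remaining token is the one entering at $n$, or $\mathsf b_1$ if $n=2$. It also occupies slot $n+1$.
\item For $n=N-1$, the link serves slots $N-1$ and $0$. The remaining token is $\mathsf a_1$, which occupies both.
\item For $n=N$, the link serves slots $N$ and $1$. The remaining token is $\mathsf b_1$, which occupies both.
\end{itemize}

A link appears in at most four matrices. Thus, the product of the $2N$ determinants has degree at most $4<p$ in each indeterminate, and it is nonzero at some point over $\F_p$. At this point, the columns of each matrix form a basis of the coordinate subspace of its slot. The matrices $V_n^+$ and $V_{n+1}^-$ have the same slot for $n<N$, while slots $N$ and $0$ partition the tokens. This proves Lemma~\ref{lem:vectors}.

\section{Illustrative Example}\label{sec:example}

We give a link scheme for $\Pa_3$ with messages of four symbols. There are five links: $y_1,y_2$ between servers $1$ and $2$, $y_3,y_4$ between servers $2$ and $3$, and $y_5$ between servers $1$ and $3$. For independent uniform $R_1,R_2\in\GL_4(\F_p)$, write $R_1W_1=(a_1,\ldots,a_4)^t$ and $R_2W_2=(b_1,\ldots,b_4)^t$. Table~\ref{tab:p3} gives the inputs for $\theta=1$.

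\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Link & Server $1$ & Server $2$ & Server $3$\\ \hline
$y_1$ & $a_1$ & $a_3+b_1$ & \\ \hline
$y_2$ & $a_2$ & $a_1$ & \\ \hline
$y_3$ & & $a_4-b_2$ & $b_2$\\ \hline
$y_4$ & & $b_1-b_3$ & $b_3$\\ \hline
$y_5$ & $a_3$ & & $b_1$\\ \hline
\end{tabular}
\caption{Link inputs for $\Pa_3$ when $W_1$ is desired.}
\label{tab:p3}
\end{table}

The user finds $a_4=y_3$, $a_3=y_5-y_4$, $a_1=y_1-y_5$ and $a_2=y_2-a_1$. For $\theta=2$, exchange servers $1$ and $3$, the letters $a$ and $b$, and the pairs $(y_1,y_2)$ and $(y_3,y_4)$.

In both cases, each server places each of its messages on the same three links. Its coefficients form a uniform $3\times4$ matrix of rank $3$, drawn independently for each message. The scheme is therefore private, and its rate is $4/5$.

\section{Converse for Theorem~\ref{thm:path}}\label{sec:converse}

\subsection{A Bound for Arbitrary Storage}

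For $S\subseteq[N]\setminus\{n\}$, consider the state in which server $n$ has applied its channel and the servers in $S$ have not. Define
\begin{align}
 h_n(S)&=H(A_n\mid E_S,\W_S,Q_n),\\
 \bar h_n(S)&=H(A_n\mid E_S,W_{[K]},Q_n).
\end{align}
By no-signaling, the state of $A_nE_S$ depends on the queries and the messages only through $(Q_n,\W_n)$. Hence, conditioning on all of $Q$ changes neither quantity. By privacy, \emph{neither quantity depends on $\theta$}. By strong subadditivity, both are nonincreasing in $S$, and
\begin{align}\label{eq:range}
 -d_n\le\bar h_n(S)\le h_n(S)\le d_n.
\end{align}
Weak monotonicity states that $H(A|B)+H(A|C)\ge0$ for every state on $ABC$ \cite{nc}. Applying it for each value of $(Q_n,\W_n)$ gives
\begin{align}\label{eq:wm}
 \bar h_n(S)+\bar h_n(S')\ge0\qquad\text{if }S\cap S'=\emptyset.
\end{align}

We write the bounds for zero error. For error probability $\epsilon$, Fano's inequality replaces $L$ by $(1-\epsilon)L-1$ throughout, which gives the same capacity bounds.

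\begin{lemma}\label{lem:chain}
Let $S$ be a set of servers that do not store $W_\theta$. Order the other servers as $n_1,\ldots,n_k$, where $n_1$ stores $W_\theta$, and let $S_i=S\cup\{n_1,\ldots,n_{i-1}\}$. Then,
\begin{align}\label{eq:chain}
 L\le h_{n_1}(S)-\bar h_{n_1}(S)+\sum_{i=2}^k\big(h_{n_i}(S)-h_{n_i}(S_i)\big).
\end{align}
\end{lemma}

\begin{proof}
Let $B=(E_S,\W_S,Q)$, which is independent of $W_\theta$. The answers $A_S$ can be produced from $B$. Decodability and data processing give
\begin{align}
 L&\le I(W_\theta;A_{n_1}\cdots A_{n_k}\mid B)\\
 &\le\sum_{i=1}^k\big(H(A_{n_i}|B)-H(A_{n_i}|A_{n_1}\cdots A_{n_{i-1}},B,W_\theta)\big),\nonumber
\end{align}
where the second step uses the chain rule and strong subadditivity. The first entropy in the sum equals $h_{n_i}(S)$. For $i=1$, the second is at least $\bar h_{n_1}(S)$. For $i\ge2$, all its conditioning systems can be produced from $(E_{S_i},\W_{S_i},Q)$. By data processing, it is at least $h_{n_i}(S_i)$.
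\end{proof}

\subsection{Application to Paths}

For $\Pa_N$, define
\begin{align}
 \lambda_n&=h_n([n-1]), & \rho_n&=h_n([n+1:N]),\\
 x_n&=d_n-\lambda_n, & x_n'&=d_n-\rho_n.
\end{align}
Define $\bar\lambda_n$ and $\bar\rho_n$ in the same way from $\bar h_n$. By \eqref{eq:wm}, $\bar\lambda_n+\bar\rho_n\ge0$. We also need the nonnegative quantities
\begin{align}
 \gamma&=d_1+d_2-\bar\lambda_1-\bar\lambda_2,\\
 \gamma'&=d_{N-1}+d_N-\bar\rho_{N-1}-\bar\rho_N.
\end{align}
Every inequality below has a mirror version, obtained by reversing the path.

Let $O_i=[N]\setminus\{i,i+1\}$, $\alpha_i=h_i(O_i)$ and $\beta_i=h_{i+1}(O_i)$. Lemma~\ref{lem:chain} with $\theta=i$ and $S=O_i$ gives
\begin{align}\label{eq:edge}
 L\le\alpha_i+\beta_i-\bar h_i(O_i)-\bar h_{i+1}(O_i\cup\{i\}).
\end{align}
Thus, $\alpha_i+\beta_i\ge L-d_i-d_{i+1}$. For $i=N-1$, the subtracted terms are $\bar\lambda_{N-1}\ge-\bar\rho_{N-1}$ and $\bar\lambda_N\ge-\bar\rho_N$, so this lower bound increases by $\gamma'$.

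\begin{lemma}\label{lem:path}
For $1\le j<k\le N-1$,
\begin{align}\label{eq:master}
 \frac{N-k+2}2L\le\lambda_j-\bar\lambda_j+\sum_{n=j+1}^{k-1}x_n+2\sum_{n=k}^Nd_n-\frac{\gamma'}2.
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} with $\theta=j$ and $S=[j-1]$, for two orders. Both begin with $j,j+1,\ldots,k-1$, and these servers contribute at most $\lambda_j-\bar\lambda_j+\sum_{n=j+1}^{k-1}x_n$.

The first order continues with $k,\ldots,N$. By monotonicity, these servers contribute at most $\sum_{i=k}^{N-1}(d_i-\alpha_i)+2d_N$. The second order continues with $N,\ldots,k$, and the contribution is at most $\sum_{i=k}^{N-1}(d_{i+1}-\beta_i)+2d_k$. By the lower bounds on $\alpha_i+\beta_i$, the average of the two is at most
\begin{align}
 2\sum_{n=k}^Nd_n-\frac{N-k}2L-\frac{\gamma'}2.
\end{align}
This gives \eqref{eq:master}.
\end{proof}

Let $N\ge4$. We use Lemma~\ref{lem:path} in two ways. Retrieval at an end of the path gives a lower bound on the sum of the $x_n$, and retrieval in the interior gives upper bounds.

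\emph{Ends:} Average \eqref{eq:master} over $j=1,2$. Since $\lambda_1-\bar\lambda_1+x_2+\lambda_2-\bar\lambda_2\le\gamma$, we get, for $k\in[3:N-1]$,
\begin{align}\label{eq:ends}
 \frac{N-k+2}2L\le\sum_{n=3}^{k-1}x_n+2\sum_{n=k}^Nd_n+\frac{\gamma-\gamma'}2.
\end{align}
Add \eqref{eq:ends} for $k=N-1$ to the mirror version of \eqref{eq:ends} for $k=3$. The terms $\gamma$ and $\gamma'$ cancel, and each $d_n$ appears once, so that $\frac{N+2}2L\le2D+\sum_{n=3}^{N-2}x_n$. Adding the mirror version of this inequality gives
\begin{align}\label{eq:first}
 (N+2)L\le4D+\sum_{n=3}^{N-2}(x_n+x_n').
\end{align}

\emph{Interior:} For $j\in[3:N-2]$, \eqref{eq:master} with $k=j+1$ and its mirror version at the same server give
\begin{align}
 \frac{N-j+1}2L&\le\lambda_j-\bar\lambda_j+2\sum_{n>j}d_n,\\
 \frac j2L&\le\rho_j-\bar\rho_j+2\sum_{n<j}d_n.
\end{align}
Since $\bar\lambda_j+\bar\rho_j\ge0$, their sum yields
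\begin{align}\label{eq:second}
 \frac{N+1}2L\le2D-(x_j+x_j').
\end{align}

Adding the $N-4$ inequalities \eqref{eq:second} to \eqref{eq:first}, we obtain
\begin{align}
 \frac{N(N-1)}2L\le2(N-2)D,
\end{align}
which proves \eqref{eq:upper}.

\section{Proof of Theorem~\ref{thm:small}}\label{sec:small}

For $\Pa_4$, we use the scheme for $3K_2$ in \cite[Sec.~VI]{nu}. It retrieves four symbols of $\F_7$ from six qudits. Each of its queries is a uniform $2\times4$ matrix of rank $2$, and queries about different messages are independent. Let server $i+1$ of $\Pa_4$, for $i=1,2$, simulate the second holder of $W_i$ and the first holder of $W_{i+1}$. Servers $1$ and $4$ simulate the two remaining holders. By independence, privacy is preserved, so the rate $2/3$ is achievable. The converse is \eqref{eq:upper}.

For $\Pa_3$, the scheme is the one in Section~\ref{sec:example}. For the converse, apply Lemma~\ref{lem:chain} with $\theta=1$, $S=\emptyset$ and the orders $(1,2,3)$ and $(1,3,2)$. Also apply \eqref{eq:edge} with $i=2$, noting that $\alpha_2=\lambda_2$. Since $-\bar\lambda_3\le\bar\rho_3$, we obtain
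\begin{align}
 L&\le(d_1-\bar\lambda_1)+(d_2-\lambda_2)+(d_3+\bar\rho_3),\\
 L&\le(d_1-\bar\lambda_1)+(d_3-\beta_2)+2d_2,\\
 L&\le\lambda_2+\beta_2-\bar\lambda_2+\bar\rho_3.
\end{align}
Adding these with weights $2,1,2$ and using $\beta_2\le d_3$ gives
\begin{align}
 5L\le3d_1+4d_2+4d_3-3\bar\lambda_1-2\bar\lambda_2+4\bar\rho_3.
\end{align}
Adding the mirror version and using $\bar\lambda_2+\bar\rho_2\ge0$, we conclude that
\begin{align}
 10L\le7d_1+8d_2+7d_3+\bar\lambda_1+\bar\rho_3\le8D.
\end{align}

\section{Proof of Theorem~\ref{thm:two}}\label{sec:two}

Let $U_1=[r]$ and $U_2=[r+1:2r]$.

\emph{Achievability:} For $r=2$, the rate $3/4$ is due to \cite{nu}. We extend that scheme as follows. Take $p>2r$ and $L=2r-1$, and use Lemma~\ref{lem:box} with a $[2r,r+1]$ Reed--Solomon code $\mathcal C$. Both $\mathcal C$ and its dual are MDS. We describe $\theta=1$; the case $\theta=2$ is symmetric.

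Let $w=R_1W_1$ and $z=R_2W_2$, for independent uniform $R_1,R_2\in\GL_L(\F_p)$. The code has minimum distance $r$, so it has a codeword $\mu$ whose support is exactly $U_2$. The inputs are
\begin{align}
 (a_n,b_n)=\begin{cases}
 (w_n,\,w_{r+n}),&n\in[r-1],\\
 (w_r,\,w_1),&n=r,\\
 (\mu_n^{-1}z_1,\,\mu_nz_2),&n\in U_2.
 \end{cases}
\end{align}
Every query is a uniform $2\times L$ matrix of rank $2$, so the scheme is private.

From $G_1a$, the user obtains $\mu^ta=rz_1$, and hence $z_1$. It then obtains $w_1,\ldots,w_r$, because any $r$ columns of $G_1$ are independent. Since $G_2\mu=0$, the vector $G_2b$ does not involve $z_2$. Any $r-1$ columns of $G_2$ are independent, so this vector gives $w_{r+1},\ldots,w_{2r-1}$. The rate is $(2r-1)/(2r)$.

\emph{Converse:} Let $D_j=\sum_{n\in U_j}d_n$, and define
\begin{gather}
 \eta_1=\sum_{n\in U_1}h_n(U_2),\qquad\eta_2=\sum_{n\in U_2}h_n(U_1),\\
 \sigma=\sum_{n\in U_1}\bar h_n([n+1:r]).
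\end{gather}
Let $\theta=1$. Apply Lemma~\ref{lem:chain} with $S=U_2$ and the order $1,\ldots,r$. By \eqref{eq:wm}, $-\bar h_n(U_2\cup[n-1])\le\bar h_n([n+1:r])$. Hence,
\begin{align}\label{eq:t1}
 L\le\eta_1+\sigma\le D_1+\sigma.
\end{align}
Next, take $S=\emptyset$ and the order $r,\ldots,1$, followed by a server $m\in U_2$ and then by the rest of $U_2$. This gives
\begin{align}
 L\le D_1-\sigma+d_m-h_m(U_1)+2(D_2-d_m).
\end{align}
Summing over $m\in U_2$, we get
\begin{align}\label{eq:t2}
 rL\le rD_1-r\sigma+(2r-1)D_2-\eta_2.
\end{align}
To \eqref{eq:t2}, add the bound $L\le\eta_1+\sigma$ from \eqref{eq:t1} once, and the bound $L\le D_1+\sigma$ with weight $r-1$. Then, $\sigma$ cancels, and
\begin{align}
 2rL\le(2r-1)D+\eta_1-\eta_2.
\end{align}
For $\theta=2$, the same inequality holds with $\eta_1$ and $\eta_2$ exchanged. The sum of the two gives $L/D\le(2r-1)/(2r)$, which completes the proof.

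\end{document}
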